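# Dimension-Only Iteration Bounds for ADMM with Tuned Scalar Penalties on Generic Linear Programs and Matrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Alternating Direction Method of Multipliers (ADMM) on a linear program when its one scalar penalty may change at every pass. We show that a number of passes depending only on the dimensions can deliver any prescribed accuracy. Under explicit nondegeneracy conditions, and from almost every strictly feasible start, suitable penalties make ADMM trace the steepest descent path to the optimum with two passes per segment. For a generic solvable program in $n$ variables this takes fewer than $2^{n+1}$ passes, from a primal or a dual strictly feasible start according to the shape of the constraint matrix. For every matrix game with $d$ columns, degenerate or not, $2d+2$ passes suffice from the zero start, once the usual linear program is given scaled slacks and random redundant upper bounds. These are existence theorems in exact arithmetic: the penalties depend on the data, the start and the accuracy. We also show that penalties with a bounded ratio admit no such bound for games.

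**Keywords:** ADMM, linear programming, varying penalty, matrix games.

**AMS Classification:** 65K05, 90C05, 91A05.

## 1 Introduction

The Alternating Direction Method of Multipliers (ADMM) is attractive for large convex problems because each pass is cheap [7]. The number of passes, however, can be enormous even on tiny problems. In this paper we ask how much of that cost is inherent in the method, and how much is due to the choice of its penalty parameter $\rho$. Our model is the linear program (LP)

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge 0, \tag{1}$$

where $A$ is $m\times n$ of rank $m$, with $0<m<n$. We assume throughout that (1) has a solution.

Linear convergence on (1) goes back to [11]. Boley [6] wrote the iteration as a matrix recurrence and identified two sources of delay: regimes of constant steps, which can last arbitrarily long, and a final spiral, which can contract very slowly. The rate of the spiral is the cosine of a Friedrichs angle [13]. Boley observed that for an LP the eigenvalues do not involve $\rho$, and concluded that adjusting $\rho$ would not speed up the spiral. In one of his examples, with four variables, each decimal digit costs 22135 passes.

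Later work has obtained better bounds by changing the method. Restarts and Halpern anchoring improve the rate [2, 9], and another first-order method has a bound in terms of circuit imbalance [10]. For strongly convex quadratic programs, a separate penalty for each constraint makes the local contraction factor arbitrarily small [19]. Learned matrix preconditioners can give local superlinear convergence [20]. The scalar penalty itself is routinely adapted or learned [12, 14, 15], and the accompanying theory mostly concerns convergence. All these iteration bounds involve the accuracy or the numerical data. Finite convergence is known for certain feasibility problems [3], with a count that depends on the data. It is also known for the method of multipliers [4], in which every step solves a constrained quadratic program.

Here we leave the pass unchanged and ask what the best sequence of scalar penalties can do. Call a start **$K$-solvable** if, for every $\varepsilon>0$, some choice of at most $K$ positive penalties brings ADMM from that start to within $\varepsilon$ of a primal–dual optimal pair. The analogous fact for a positive definite linear system is classical: Richardson's iteration terminates when its steps are the reciprocal eigenvalues (see [18]). For ADMM this argument is unavailable, because $\rho$ does not move the eigenvalues and the recurrence changes with the active set.

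We prove two main results.

* Under the nondegeneracy conditions (A1)–(A3) of section 5, almost every strictly feasible start with zero multipliers is $2L$-solvable. Here $L<2^n$ is the number of segments of its steepest descent path (Theorem 8). The conditions hold for generic data, either for (1) or for its dual (Corollary 9).
* For every matrix game with $d\ge2$ columns, written as the LP (7) with suitably scaled slacks and almost any upper bounds from a fixed box, the zero start is $(2d+2)$-solvable (Theorem 10). No nondegeneracy is required, and every LP can be reduced to a matrix game [1].

To our knowledge these are the first bounds on the number of ADMM passes for such classes that involve neither the accuracy nor any condition measure. They count the whole run, including the search for the active set. They describe what penalty selection can achieve and do not give a faster solver, since our construction of the penalties uses a solution of the LP.

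The proofs alternate two kinds of pass. A small penalty crosses an entire constant-step regime at once. A very large penalty then magnifies the small remaining constraint violations into the multipliers needed for the next regime. If the violations are prepared correctly, the spirals are barely excited.

We write $Z(x)=\{i:x_i=0\}$ for the zero set of a vector and $x_+$ for its positive part. A set used as a subscript selects a subvector or submatrix, and an empty matrix counts as nonsingular. The vector of ones is $\mathbf 1$. Norms are Euclidean unless stated otherwise. "Almost every" refers to Lebesgue measure on the affine space in question.

Section 2 rewrites the iteration. Section 3 constructs trajectories from slightly perturbed starts, and section 4 provides the tool that removes the perturbation. Sections 5 and 6 prove the main results. Section 7 gives examples and section 8 concludes.

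## 2 ADMM Iteration with a Varying Penalty

Let $X=\{x:Ax=b\}$ and let $\Pi$ be the orthogonal projection onto $X$. Let $N$ be the orthogonal projector onto the nullspace of $A$, and put $M=I-N$. The dual affine space is $S=c+\operatorname{range}(A^T)$, and the projection onto it is

$$q(s)=Ms+Nc .$$

An *optimal pair* consists of nonnegative vectors $z^*\in X$ and $s^*\in S$ with $(z^*)^Ts^*=0$. A pair $(z,s)$ is *$\varepsilon$-optimal* if $\|z-z^*\|+\|s-s^*\|<\varepsilon$ for some optimal pair.

We use the splitting of [6, 7]. As usual, the unscaled multiplier is carried over when $\rho$ changes. In the notation of [6], our $s$ is $-\rho u$. We call $t=1/\rho$ the *step* of the pass.

> **Algorithm 1: One pass of ADMM with penalty $\rho=1/t$**
>
> Input: $z,s$.
> 1. $x=\Pi\big(z+t(s-c)\big)$.
> 2. $z^+=(x-ts)_+$.
> 3. $s^+=s-(x-z^+)/t$.
>
> Output: $z^+,s^+$.

We write $z^{[k]},s^{[k]}$ for the iterates after $k$ passes. The output depends on $z$ only through its *shadow* $y=\Pi z$, so we also say that a pass takes $(y,s)$ to $(y^+,s^+)$.

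**Lemma 1.** *A pass with step $t$ from $(y,s)$ gives*

$$z^+-ts^+=y-t\,q(s),\qquad s^+=\big(q(s)-y/t\big)_+ . \tag{2}$$

*The triple $(y^+,z^+,s^+)$ is the unique solution of*

$$y^+=y+tN(s^+-c),\qquad z^+=y^++tM(s^+-s),\qquad z^+,s^+\ge0,\quad (z^+)^Ts^+=0. \tag{3}$$

**Proof:** Step 1 gives $x=y+tN(s-c)$, so $x-ts=y-tq(s)$. Steps 2 and 3 make $z^+$ and $ts^+$ the positive and negative parts of this vector. This proves (2).

Eliminating $y^+$ from (3) gives the first equation of (2). Together with the sign and complementarity conditions, it determines $z^+$ and $s^+$. Finally, the vector $y^+$ in (3) lies in $X$, and $z^+-y^+$ is orthogonal to the nullspace of $A$. Hence $y^+=\Pi z^+$. ∎

**Remark 2.** Equation (2) can be written as $s^+-\rho z^+=q(s)-\rho\,\Pi z$. Exchanging $(z,X,\rho)$ with $(s,S,1/\rho)$ therefore turns Algorithm 1 into the same algorithm for the dual program $\min\{(\Pi0)^Ts: s\in S,\ s\ge0\}$. That program has $n-m$ equality constraints.

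**Lemma 3.** *Let $Z$ be a set of indices. The matrix $N_{ZZ}$ is positive definite iff the columns of $A$ outside $Z$ have rank $m$. The matrix $M_{ZZ}$ is positive definite iff the columns of $A$ in $Z$ are linearly independent.*

**Proof:** For $w$ supported on $Z$, the two quadratic forms are $\|Nw\|^2$ and $\|Mw\|^2$. The first vanishes iff $w\in\operatorname{range}(A^T)$, and the second vanishes iff $Aw=0$. ∎

## 3 Routes and Their Realization

A route is an idealized run in which the multipliers may be reset between passes. We show that each reset can be carried out by one true pass with a large penalty.

**Definition 4.** A *route* of length $L\ge1$ consists of feasible points $p_0,\dots,p_L$ of (1), with $p_0>0$ and $p_L$ optimal, together with $L$ *legs*. Leg $j$ is a pass, with some step $\tau_j>0$, that takes $(p_{j-1},\sigma_j)$ to $(p_j,s_j)$, where $\sigma_j\ge0$. Put

$$g_j=N(s_j-c),\qquad z_j=p_j+\tau_jM(s_j-\sigma_j).$$

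By Lemma 1, $p_j=p_{j-1}+\tau_jg_j$, and $z_j$ is the primal output of the leg. We require the following for each $j$.

* **(R1)** The vectors $\sigma_j$ and $s_j$ have the same support $Y_j$. Moreover $Y_j\subseteq Z(p_{j-1})$, and $N_{Y_jY_j}$ is nonsingular.
* **(R2)** The matrix $M_{E_jE_j}$ is nonsingular, where $E_j=Z(z_j)$.
* **(R3)** Either $J_j=Z(p_{j-1})\setminus Y_j$ is empty, or $g_j$ is zero on $Y_j$ and positive on $J_j$.

Complementarity gives $Y_j\subseteq E_j$. Since $p_0>0$, the sets $Y_1$ and $J_1$ are empty and $\sigma_1=0$. No relation between $s_j$ and $\sigma_{j+1}$ is assumed.

**Theorem 5.** *Given a route, there is an $s^*$ such that $(p_L,s^*)$ is an optimal pair and the following holds for all sufficiently small $t>0$. There are a strictly feasible $z^{[0]}=p_0+O(t)$ and steps $T_j=\tau_j+O(t)$ such that ADMM, started at $(z^{[0]},0)$ and run with the steps*

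$$T_1,\ t,\ T_2,\ t,\ \dots,\ T_L,\ t,$$

*satisfies*

$$z^{[2j-1]}=z_j+O(t),\quad z^{[2j]}=p_j+O(t)\quad(1\le j\le L),\qquad s^{[2L]}=s^*+O(t).$$

*The constants depend on the LP and the route.*

**Proof:** We construct, from the end backwards, a sequence of passes

$$(y_{j-1},\tilde\sigma_j)\ \xrightarrow{\ T_j\ }\ (\hat y_j,\hat s_j)\ \xrightarrow{\ t\ }\ (y_j,\tilde\sigma_{j+1}).$$

We call the first kind long and the second kind short.

**a. The target of the last long pass.** Let $Z=Z(p_L)$. The vectors that form an optimal pair with $p_L$ make up the nonempty polyhedron

$$\{s\ge0:\ \operatorname{supp}s\subseteq Z,\ Ns=Nc\}.$$

Let $s^*$ be its point nearest to $q(s_L)$. The optimality conditions for this projection give a vector $\zeta\in\operatorname{range}(N)$ such that $(s^*-q(s_L)+\zeta)_Z$ is nonnegative and complementary to $s^*_Z$. Thus

$$\big(q(s_L)-\zeta\big)_+=s^*\quad\text{on } Z. \tag{4}$$

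Set $\hat y_L=p_L+t\zeta\in X$.

**b. Parameters.** For $2\le j\le L$, let $a_j\in\mathbb R^{Y_j}$ range over the closed unit ball centered at

$$\bar a_j=\big(M(s_{j-1}-\sigma_j)\big)_{Y_j}.$$

Let $\mathcal B$ be the product of these balls, and let $a_1$ be the empty vector. All estimates below are uniform in $a\in\mathcal B$. For fixed $t$, all constructed vectors are continuous in $a$.

Suppose that $\hat y_j=p_j+O(t)\in X$ has been defined. We carry out steps c and d for $j=L,L-1,\dots,1$.

**c. The primal output of long pass $j$.** Let $\nu$ minimize $\frac12\nu^TM\nu+\hat y_j^T\nu$ over the vectors that are supported on $E_j$ and nonnegative on $E_j\setminus Y_j$. By (R2) the objective is strongly convex on this cone. Hence $\nu$ is unique and is a Lipschitz function of $\hat y_j$. With $\hat z_j=\hat y_j+M\nu$, the optimality conditions are

$$\hat z_j=0\ \text{ on }Y_j,\qquad \hat z_j\text{ and }\nu\text{ are nonnegative and complementary on }E_j\setminus Y_j. \tag{5}$$

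When $\hat y_j=p_j$, the vector $\tau_j(s_j-\sigma_j)$ satisfies them. Therefore

$$\nu=\tau_j(s_j-\sigma_j)+O(t),\qquad \hat z_j=z_j+O(t).$$

In particular $\nu=O(t)$ outside $Y_j$, and for small $t$ we have $\hat z_j>0$ outside $E_j$.

**d. The input of long pass $j$.** Define $\psi$ by $\psi=\nu$ outside $Y_j$ and

$$(N\psi)_{Y_j}=(\hat y_j-p_j)_{Y_j}-ta_j .$$

By (R1) this determines $\psi$, and $\psi=O(t)$. Let $\lambda_j\ge0$ be a constant to be fixed shortly, with $\lambda_j=0$ if $J_j$ is empty. Put

$$T_j=\tau_j-t\lambda_j,\qquad \hat s_j=s_j+\psi/T_j,\qquad \tilde\sigma_j=\hat s_j-\nu/T_j,\qquad y_{j-1}=\hat y_j-T_jN(\hat s_j-c).$$

Then $y_{j-1}\in X$ and

$$y_{j-1}=p_{j-1}+t\lambda_jg_j+\big[\hat y_j-p_j-N\psi\big].$$

Both $p_{j-1}$ and $\lambda_jg_j$ vanish on $Y_j$. The bracket equals $ta_j$ on $Y_j$, and it is $O(t)$ with a constant that does not involve $\lambda_j$. By (R3) we can therefore fix $\lambda_j$, independently of $t$ and $a$, so that for $j\ge2$

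$$y_{j-1}=ta_j\ \text{ on }Y_j,\qquad y_{j-1}\ge t\big(M(s_{j-1}-\sigma_j)+\mathbf 1\big)\ \text{ on }J_j. \tag{6}$$

With $\lambda_j$ fixed, $\hat s_j=s_j+O(t)$ and $\tilde\sigma_j=\sigma_j+O(t)$. For small $t$ both vectors are positive on $Y_j$. Outside $Y_j$ we have $\tilde\sigma_j=0$ and $\hat s_j=\nu/T_j$. Also

$$\hat z_j=\hat y_j+T_jM(\hat s_j-\tilde\sigma_j).$$

By (5), all the conditions (3) hold. So the pass with step $T_j$ takes $(y_{j-1},\tilde\sigma_j)$ to $(\hat y_j,\hat s_j)$, with primal output $\hat z_j$.

If $j\ge2$, continue the recursion with

$$\hat y_{j-1}=y_{j-1}-tN(\tilde\sigma_j-c)=p_{j-1}+O(t).$$

**e. Joining the long passes.** Consider the continuous map that sends $a\in\mathcal B$ to the vector with blocks

$$\big(M(\hat s_{j-1}-\tilde\sigma_j)\big)_{Y_j}=\bar a_j+O(t),\qquad 2\le j\le L.$$

For small $t$ it maps $\mathcal B$ into itself, so it has a fixed point by Brouwer's theorem. Use that value of $a$, and for $2\le j\le L$ consider

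$$w=y_{j-1}+tM(\tilde\sigma_j-\hat s_{j-1})=p_{j-1}+O(t).$$

By (6), $w$ is zero on $Y_j$ and at least $t-O(t^2)$ on $J_j$. It is positive on the remaining indices, because $p_{j-1}$ is. So $w$ is nonnegative and complementary to $\tilde\sigma_j$. By (3), the pass with step $t$ takes $(\hat y_{j-1},\hat s_{j-1})$ to $(y_{j-1},\tilde\sigma_j)$, with primal output $w$.

**f. The two ends.** We have $\tilde\sigma_1=0$ and $y_0=p_0+O(t)>0$, so we take $z^{[0]}=y_0$. For the last pass, (2) gives

$$s^{[2L]}=\big(q(\hat s_L)-p_L/t-\zeta\big)_+ .$$

For small $t$ this vanishes outside $Z$, and by (4) it equals $s^*+O(t)$ on $Z$. Finally, $z^{[2L]}=\hat y_L+t\big(s^{[2L]}-q(\hat s_L)\big)=p_L+O(t)$. ∎

## 4 From a Dense Set of Starts to Almost Every Start

Theorem 5 moves the start by a small but precisely chosen amount. By itself it therefore gives only a dense set of good starts. The bound on the number of passes lets us conclude much more.

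A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is. We use three standard facts [5].

* Quantifying over real variables preserves semialgebraicity (Tarski–Seidenberg).
* A semialgebraic set with empty interior has measure zero.
* A semialgebraic map on an open set is continuous on an open semialgebraic subset of full measure.

By (3), the iterates after a fixed number of passes are semialgebraic functions of the data, the start and the penalties.

**Lemma 6.** *Let $U$ be an open semialgebraic subset of an affine space. For $\varepsilon>0$ let $U_\varepsilon\subseteq U$ be semialgebraic and dense in $U$, with $U_\varepsilon\subseteq U_{\varepsilon'}$ whenever $\varepsilon<\varepsilon'$. Then almost every point of $U$ lies in all the sets $U_\varepsilon$.*

**Proof:** Each $U\setminus U_{1/k}$ is semialgebraic with empty interior, so it has measure zero. The same then holds for the union over $k=1,2,\dots$. ∎

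## 5 Nondegenerate Programs: Two Passes per Segment

We assume the following for every set $Z$ that is the zero set of a feasible point.

* **(A1)** The columns of $A$ outside $Z$ have rank $m$.
* **(A2)** The columns of $A$ in $Z$ are linearly independent.
* **(A3)** No entry of $N_{ZZ}^{-1}(Nc)_Z$ is zero.

Condition (A1) is ordinary primal nondegeneracy. By Lemma 3 it provides a null vector of $A$ that is positive on $Z$, so strictly feasible points exist.

The *steepest descent path* from a feasible point $p_0$ is defined as follows. Given $p_{j-1}$, let $s_j$ minimize $\|N(s-c)\|$ over the $s\ge0$ supported on $Z(p_{j-1})$, and put $g_j=N(s_j-c)$. If $g_j=0$, stop. Otherwise set $p_j=p_{j-1}+\tau_jg_j$, with $\tau_j$ as large as feasibility allows. Such paths are familiar from gradient projection and gravitational methods [8, 17]. We include the standard finiteness argument along with the properties we need.

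**Lemma 7.** *Assume (A1)–(A3) and let $p_0$ be strictly feasible. The steepest descent path stops at an optimal point after*

$$L(p_0)\le\sum_{k=0}^{n-m-1}\binom nk<2^n$$

*segments. If $L(p_0)\ge1$, it is a route with $\sigma_j=s_j$.*

**Proof:**

a. By (A1) and Lemma 3 the minimizer $s_j$ is unique. Its optimality conditions say that $g_j\ge0$ on $Z(p_{j-1})$ and $s_j^Tg_j=0$. If $g_j=0$, then $s_j\in S$, and $(p_{j-1},s_j)$ is an optimal pair. Otherwise $c^Tg_j=(c-s_j)^Tg_j=-\|g_j\|^2<0$. Since (1) is bounded below, $0<\tau_j<\infty$.

b. Let $Y_j$ be the set of indices in $Z(p_{j-1})$ at which $g_j$ vanishes. It is the zero set of the midpoint of the segment, and it contains the support of $s_j$. The equation $(g_j)_{Y_j}=0$ gives

$$(s_j)_{Y_j}=N_{Y_jY_j}^{-1}(Nc)_{Y_j}.$$

Thus $Y_j$ determines $g_j$, and by (A3) the support of $s_j$ is exactly $Y_j$.

c. The vector $s_j$ is admissible in the minimization at $p_j$. It is not optimal there, because $g_j$ is negative at an index of $Z(p_j)$. Hence $\|g_{j+1}\|<\|g_j\|$, and the sets $Y_j$ are distinct. The columns outside $Y_j$ have rank $m$ and support the nonzero null vector $g_j$. So $|Y_j|<n-m$, which gives the bound.

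d. Since $s_j$ is complementary to $p_j$, (3) shows that the pass with step $\tau_j$ takes $(p_{j-1},s_j)$ to $(p_j,s_j)$, with $z_j=p_j$. Condition (R1) follows from b and (A1). Condition (R2) follows from (A2), and (R3) from the definition of $Y_j$. ∎

**Theorem 8.** *Assume (A1)–(A3). For almost every strictly feasible $p_0$, the start $(p_0,0)$ is $2L(p_0)$-solvable. For each $\varepsilon>0$ the penalties can be chosen so that, in addition, all even-numbered passes use the same penalty and $\|z^{[2j]}-p_j\|<\varepsilon$ at every breakpoint $p_j$ of the steepest descent path.*

**Proof:** The path has fewer than $2^n$ stages, and each is defined by polynomial equations and inequalities. So $L$ and the breakpoints are semialgebraic functions of $p_0$. Up to a set of measure zero, the strictly feasible points therefore form a finite union of open semialgebraic sets $U\subseteq X$ on which $L$ is constant and the breakpoints are continuous.

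Fix such a set $U$. If $L=0$, its starts are already optimal. Otherwise let $U_\varepsilon$ consist of the points of $U$ for which $2L$ penalties with all the stated properties exist at accuracy $\varepsilon$. This set is semialgebraic by the Tarski–Seidenberg theorem.

For any $p_0\in U$, apply Theorem 5 to the route of Lemma 7. As $t\to0$ the resulting starts tend to $p_0$, and their breakpoints tend to those of $p_0$. So these starts lie in $U_\varepsilon$ for small $t$. Thus $U_\varepsilon$ is dense in $U$, and Lemma 6 applies. ∎

**Corollary 9.**

*(a) Let $K=2\sum_{k<\min(m,n-m)}\binom nk$. The following holds for almost every $(A,b,c)$ for which (1) has a solution. If $2m\ge n$, the start $(z,0)$ is $K$-solvable for almost every positive $z\in X$. If $2m\le n$, the start $(0,s)$ is $K$-solvable for almost every positive $s\in S$.*

*(b) Fix any $A$ of full row rank, and put the program $\min\{c^Tx:Ax=b,\ 0\le x\le u\}$ in standard form by writing $x+x'=u$ with $x'\ge0$. Theorem 8 applies to the result for almost every $(b,c,u)$ with $u>0$ for which it is feasible.*

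**Proof:** Almost every right-hand side lies outside all proper subspaces spanned by columns. This gives (A1), and hence $|Z|\le n-m$. Given (A1), each entry in (A3) is a nonzero linear function of $Nc$. So (A3) holds for almost every $Nc$ in the nullspace.

If $2m\ge n$, then $|Z|\le m$, and (A2) holds whenever all maximal minors of $A$ are nonzero. If $2m\le n$, apply the same argument to the dual program of Remark 2. Its constraint matrix also has nonzero maximal minors for almost every $A$, and the roles of $b$ and $c$ are exchanged. This proves (a).

In (b), every null vector has the form $(w,-w)$. No feasible point has both $x_i=0$ and $x_i'=0$. So no nonzero null vector is supported on a zero set, which is (A2). The projections of the cost vectors $(c,0)$ fill the nullspace, so the first paragraph gives (A1) and (A3). ∎

The bound in (a) is polynomial in $n$ when $m$ or $n-m$ is fixed. In general it is exponential, and gravitational paths can be exponentially long [16]. To do better we use legs with $\sigma_j\ne s_j$, which leave the steepest descent path.

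## 6 Matrix Games: Linearly Many Passes from the Zero Start

Let $G$ be the $r\times d$ payoff matrix of a zero-sum game, with $d\ge2$. After a positive affine change of the payoffs, all its entries lie in $[1,2]$. The usual LP for the game is $\min\{\mathbf 1^Tv:Gv\ge\mathbf 1,\ v\ge0\}$. Its normalized primal and dual solutions are the optimal strategies. Every unit vector is feasible, so every solution satisfies $0\le v^*\le\mathbf 1$.

We scale the slacks by $\delta>0$ and add redundant upper bounds $u\in U=(7,8)^{d-1}\times(15,16)$. This gives

$$\min\ \mathbf 1^Tv\quad\text{s.t.}\quad v+v'=u,\qquad \delta Gv-v''=\delta\mathbf 1,\qquad v,v',v''\ge0. \tag{7}$$

It has the form (1), with $x=(v,v',v'')$ and $n=2d+r$. Choosing $\delta$ and $u$ requires no information about the solution.

**Theorem 10.** *There is an absolute constant $\delta_0\in(0,1]$ with the following property. For every $G\in[1,2]^{r\times d}$ with $d\ge2$, every $0<\delta\le\delta_0/\sqrt{rd}$, and almost every $u\in U$, the start $z=s=0$ is $(2d+2)$-solvable for (7).*

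**Proof:** For each $u\in U$ we construct a route from $\Pi0$ with at most $d+1$ legs.

**a. Coordinates.** The points of $X$ are $x(v)=(v,\ u-v,\ \delta(Gv-\mathbf 1))$. Put

$$B=\begin{pmatrix}I\\-I\\ \delta G\end{pmatrix},\qquad H=B^TB=2I+\delta^2G^TG,\qquad\text{so that}\qquad N=BH^{-1}B^T .$$

All multipliers in the route will be supported on the first block. We identify such vectors with elements of $\mathbb R^d$. Then

$$N(s-c)=BH^{-1}(s-\mathbf 1). \tag{8}$$

Let $\gamma=4rd\delta^2\le4\delta_0^2$. In this proof, $O(\gamma)$ refers to the $\infty$-norm and has an absolute constant. We have $\|\delta^2G^TG\|_\infty\le\gamma$. For small $\delta_0$, every principal submatrix of $H$ therefore has inverse $\frac12I+O(\gamma)$. We take $\delta_0$ small enough for all the strict inequalities below.

We use three facts repeatedly.

* If $v\ge0$ and $\mathbf 1^Tv>1$, then $Gv>\mathbf 1$.
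* For $Y$ in the first block, $N_{YY}=(H^{-1})_{YY}$ is nonsingular.
* If $E$ contains no index of the second block, then no nonzero vector $Bw$ is supported on $E$. So $M_{EE}$ is nonsingular.

Minimizing $\|x(v)\|$ gives $\Pi0=x(v^0)$, where

$$v^0=H^{-1}\big(u+\delta^2G^T\mathbf 1\big)=u/2+O(\gamma). \tag{9}$$

This point is strictly feasible.

**b. At most $d-1$ legs lead to a coordinate axis.** Suppose that the zero set of the current point is $Y\subsetneq\{1,\dots,d-1\}$, and let $F=\{1,\dots,d\}\setminus Y$. Define

$$w_Y=0,\qquad w_F=-H_{FF}^{-1}\mathbf 1=-\tfrac12\mathbf 1+O(\gamma),\qquad s=\mathbf 1+Hw.$$

Then $s_F=0$ and $s_Y=\mathbf 1+O(\gamma)>0$. By (8), $N(s-c)=Bw$. Take $\sigma=s$, and move $v$ with velocity $w$ until another coordinate vanishes.

Every nonzero coordinate decreases at speed $\frac12+O(\gamma)$. By (9), the first $d-1$ coordinates have all vanished after at most $d-1$ such moves, with total step at most $8+O(\gamma)$. We are then at

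$$v^a=(0,\dots,0,h),\qquad 3.5-O(\gamma)\le h\le 8+O(\gamma).$$

Throughout these moves $v<u$ and $v_d>1$, so the second and third blocks stay positive. By (3), each move is a leg with $z_j=p_j$. It satisfies (R1) and (R2), and its set $J_j$ is empty.

**c. One leg leads back into the interior.** Fix any solution $v^*$ and put

$$v^b=v^*+4H^{-1}\mathbf 1=v^*+2\cdot\mathbf 1+O(\gamma).$$

The entries of $v^b$ lie in $[2,3]$ up to $O(\gamma)$, so $x(v^b)$ is strictly feasible. Let $Y=\{1,\dots,d-1\}$ and define

$$\tau=\big(H(v^a-v^b)\big)_d,\qquad s=\mathbf 1+H(v^b-v^a)/\tau .$$

Then $\tau\ge 2h-6-O(\gamma)\ge1-O(\gamma)>0$. Also $s_d=0$, and $\tau s_Y=\tau\mathbf 1+2v^b_Y+O(\gamma)>0$. By (8),

$$x(v^b)=x(v^a)+\tau N(s-c).$$

Since $M_{YY}=\frac12I+O(\gamma)$, we can define a vector $\nu$ supported on $Y$ by

$$\nu_Y=-M_{YY}^{-1}v^b_Y=-2v^b_Y+O(\gamma)<0.$$

The vector $\sigma=s-\nu/\tau$ is positive on $Y$ and zero elsewhere. The candidate primal output is

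$$x(v^b)+\tau M(s-\sigma)=x(v^b)+\nu-N\nu .$$

It vanishes on $Y$ by the choice of $\nu$. Outside $Y$ it agrees with $x(v^c)$, where

$$v^c=v^b-H^{-1}\nu=(2v^b_Y,\ v^b_d)+O(\gamma).$$

The entries of $v^c$ lie in $[2,6]$ up to $O(\gamma)$, so $x(v^c)>0$. Hence (3) holds, and the pass with step $\tau$ takes $(x(v^a),\sigma)$ to $(x(v^b),s)$. This is a leg with $Y_j=E_j=Y$ and $J_j$ empty.

**d. One leg leads to the solution.** Take $\sigma=s=0$ and step $4$. By (3) and (8), this pass takes $x(v^b)$ to $x(v^*)$, which is also its primal output. The sets $Y_j$ and $J_j$ are empty. The zero set of $x(v^*)$ may be large, but it misses the second block, so (R2) holds. This completes a route of length $L\le d+1$.

**e. Returning to the zero start.** Let $U_\varepsilon$ be the set of $u\in U$ for which at most $2d+2$ passes can take the zero start to an $\varepsilon$-optimal pair. This set is semialgebraic. By Lemma 6 it suffices to show that it is dense.

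Fix $u\in U$ and apply Theorem 5 to the route above. We obtain a trajectory that starts at $(x(v^0+e),0)$ with $e=O(t)$, and ends at an $O(t)$-optimal pair. The second blocks of all the vectors $p_j$ and $z_j$ are at least $1-O(\gamma)$. So for small $t$, every primal iterate is at least $\frac12$ on that block, and every multiplier vanishes there.

Now put $u'=u+He$, which lies in $U$ for small $t$. Replacing $u$ by $u'$ translates $X$ by $(0,He,0)$ and leaves $N$, $M$ and $c$ unchanged. Translate all shadows and primal iterates by this vector, and keep the multipliers. Conditions (3) still hold, so we obtain a trajectory for the program with bounds $u'$. It again ends at an $O(t)$-optimal pair.

By (9), the initial shadow of this trajectory is exactly the shadow of $0$ for the new program. Hence $u'\in U_\varepsilon$ for small $t$, and $u'\to u$ as $t\to0$. ∎

The count does not depend on the number of rows. The next result shows that (7) is not simply an easy formulation: wide swings of the penalty are necessary for any bound of this kind. The case $R=1$ covers the best constant penalty for each instance.

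**Theorem 11.** *Let $r=d=2$ and fix $\delta$ as in Theorem 10. For all $K$ and $R$ there is a $G\in[1,2]^{2\times2}$ with the following property. For every $u\in U$, no sequence of at most $K$ penalties with $\max_k\rho_k\le R\min_k\rho_k$ takes the zero start to a $\frac12$-optimal pair of (7).*

**Proof:** For $0<\eta\le1$, let $G_\eta$ have rows $(1,1)$ and $(1+\eta,1+\eta)$. At the solution $v=(\frac12,\frac12)$, only the slack of the first row vanishes. So the dual solution is unique, and its third block is $(1/\delta,0)$.

Suppose the claim fails. Then there are successful runs along a sequence $\eta\to0$. Pass to a subsequence on which the number of passes is constant, $u$ and the ratios $\rho_k/\rho_1$ converge, and $\rho_1$ converges in $[0,\infty]$.

Suppose first that $\rho_1\to\infty$. Then all steps tend to zero. The initial shadow is uniformly positive by (9). By (2), the multipliers stay zero and the primal iterates approach that shadow. Its first block exceeds $3\cdot\mathbf 1$, whereas every solution has $v^*\le\mathbf 1$. This is a contradiction.

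Otherwise $\rho_1$ is bounded. In the variable $\xi=\rho_1y$, pass $k$ reads

$$s^+=\big(Ms+Nc-(\rho_k/\rho_1)\,\xi\big)_+,\qquad \xi^+=\xi+(\rho_1/\rho_k)\,N(s^+-c).$$

The coefficients and the initial values converge, so the iterates converge. At $\eta=0$, the recurrence and its initial values are invariant under exchanging the two row slacks. Their multipliers are therefore equal in the limit. The limiting distance to the dual solution is at least $1/(\sqrt2\,\delta)>\frac12$, again a contradiction. ∎

## 7 Examples

**Example 1.** The mechanism is visible with two variables. Minimize $x_1$ subject to $x_2=1+\kappa x_1$ and $x\ge0$, where $\kappa>0$. The optimal pair is $z^*=(0,1)$, $s^*=(1,0)$. Put $\alpha=N_{11}=1/(1+\kappa^2)$. For any constant penalty the final spiral contracts by $\sqrt{1-\alpha}$ per pass, which is arbitrarily slow for large $\kappa$.

Start from $z=(1,1+\kappa)$ and $s=0$, and let $t>0$ be small. The penalty $\rho_1=\alpha/(1+t)$ overshoots the constraint $x_1\ge0$ by exactly $t$. By (2) and (3),

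$$z^{[1]}=(0,\,1-\kappa t),\qquad s^{[1]}=(\rho_1t,\,0),\qquad (\Pi z^{[1]})_1=-(1-\alpha)t .$$

The primal iterate is now accurate, but the multiplier is still near zero. The penalty $\rho_2=1/t$ magnifies the violation in the shadow and gives

$$s^{[2]}_1=(1-\alpha)\rho_1t+\alpha+(1-\alpha)=1+O(t),\qquad s^{[2]}_2=0,\qquad z^{[2]}=z^*+O(t).$$

So two passes give any accuracy.

**Example 2.** Boley's slowly converging production problem [6, Example 2] is

$$\min\,-2x_1-30x_2\quad\text{s.t.}\quad x_1+x_2+x_3=3.9,\quad 2x_1+50x_2+x_4=200,\quad x\ge0 .$$

The feasible set is a triangle on which $x_4\ge5$. Any two columns are independent, so (A1) and (A2) hold. A direct computation gives

$$-Nc=\tfrac1{4811}\,(1974,\,-22,\,-1952,\,-2848).$$

This verifies (A3) on the edges. At the vertices, the entries in (A3) are the reduced costs $(-2,-30)$, $(-28,2)$ and $(28,30)$, which are also nonzero.

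The edge $x_1=0$ would have a negative multiplier, so the path can use only the interior and the other two edges. Thus $L\le3$. By Theorem 8, from almost every strictly feasible start, six passes suffice for any accuracy. With a constant penalty, the final regime needs 22135 passes per digit [6].

## 8 Conclusions

We have shown that the scalar penalty alone can remove both sources of delay described in [6]. For generic solvable linear programs and almost every strictly feasible start on the appropriate side, the number of passes needed has a bound that depends only on the dimensions. For all matrix games in the form (7), with almost any admissible upper bounds, it is linear in the number of columns from the zero start. In these settings, any lower bound that grows with a condition number or with the accuracy must restrict how the penalties are chosen.

The limits of the results should be kept in view. The routes are built from a solution. The passage to almost every start gives no efficient procedure for finding the penalties, and the large penalties magnify rounding errors along with the intended violations. We have not shown that polynomially many passes suffice for a general LP in its given formulation, nor that the linear bound for games is optimal. Arbitrary infeasible starts and quadratic objectives also remain open.
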